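\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eN}{\epsilon_N}
\allowdisplaybreaks

\title{\Large High-Dimensional Unconditional Quantile Regression from the Center to the Tails: Optimal Bands and a Sharp Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies simultaneous inference on the unconditional quantile partial effect with high-dimensional controls. The band of Sasaki, Ura, and Zhang (2022) covers a fixed central range of quantiles, excludes effects that vanish, and needs two nuisance functions with $O(\sqrt N)$ relevant terms. We construct a multiplier bootstrap band for all levels between $N^{-1+o(1)}$ and $1-N^{-1+o(1)}$. It remains valid where the effect vanishes or changes sign, and it needs no model for the outcome. Its width is minimax optimal at every level, up to logarithms. The sparsity that can be tolerated at no cost is not monotone in the quantile level. When the quantile density has smoothness $\nu$, it is $N^{(\nu+1)/(2\nu+1)}$ at the median, falls to $N^{(2\nu+1)/(4\nu+1)}$ at an intermediate level, and rises to nearly $N$ in the far tails.
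\begin{description}
\item[Keywords:] counterfactual analysis, intermediate quantiles, minimax rate, Riesz representer, uniform confidence band
\end{description}
\end{abstract}

\section{Introduction}

Many policy questions concern the ends of an outcome distribution, such as the lowest wages or the largest medical bills. Answering them with observational data calls for many controls. These two demands conflict, because the tails contain few observations. We determine how far both can be met for the unconditional quantile partial effect (UQPE) of Firpo, Fortin, and Lemieux (2009).

Let $(Y_i,X_i)$, $i=1,\dots,N$, be i.i.d.\ copies of $(Y,X)$, where $X=(X_1,X_{-1})$ collects a scalar treatment and the controls. Write $m_0(x,q)=\PP(Y\le q\mid X=x)$. Let $Q(\tau)=q_\tau$ be the quantile function of $Y$, so that $Q'(\tau)=1/f_Y(q_\tau)$. The parameter $UQPE(\tau)$ is the derivative at $\varepsilon=0$ of the $\tau$-th quantile of $q\mapsto\E[m_0((X_1+\varepsilon,X_{-1}),q)]$. With $\omega(x)=\partial_1\log f_{X_1|X_{-1}}(x_1|x_{-1})$, we maintain the standard identities
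\begin{equation}\label{eq:id}
UQPE(\tau)=-\theta(\tau)Q'(\tau),\qquad
\theta(\tau)=\E[\partial_1m_0(X,q_\tau)]=-\E[\omega(X)1\{Y\le q_\tau\}],
\end{equation}
together with $\E[\omega(X)]=0$.

Sasaki, Ura, and Zhang (2022; henceforth SUZ) developed inference on the UQPE with high-dimensional $X$. Their main result, Theorem 2, gives an asymptotically exact confidence band. It has four limitations.
\begin{enumerate}
\item The levels $\tau$ lie in a fixed compact subinterval of $(0,1)$.
\item Its variance condition keeps $|\theta(\tau)|$ away from zero.
\item Both $m_0$ and $\omega$ must be approximately sparse. Their Assumptions 2.3 and 3.3 cap both sparsity indices at order $\sqrt N$.
\item The width is of larger order than $N^{-2/5}$.
\end{enumerate}
For example, an evaluator of a training program may ask whether longer training helps the very lowest earners, and at which quantile the benefit ends. The first limitation rules out the first question, and the second rules out the other.

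We remove all four. Put $t=\min\{\tau,1-\tau\}$, and let $k=Nt$ be the expected number of observations beyond $q_\tau$. Suppose that $Q'$ has smoothness $\nu$ and that $\omega$ has sparsity $s$ in a sub-Gaussian dictionary. No model is imposed on $m_0$. Our band is valid simultaneously over all levels at which $k$ grows faster than every power of $\log N$. Up to logarithms, its width is
\begin{equation}\label{eq:W}
W(\tau)=|UQPE(\tau)|\,k^{-\frac{\nu}{2\nu+1}}
+tQ'(\tau)\left[\frac1{\sqrt k}+\min\left\{\frac{s}{\sqrt{Nk}},\sqrt{\frac sN}\right\}\right].
\end{equation}
We also prove that no honest confidence interval can be shorter in order than $W(\tau)$ throughout the model, even for a single $\tau$.

The last term of \eqref{eq:W} is the cost of not knowing $\omega$. Relative to the scale $tQ'(\tau)$, it stops growing once $k$ falls below $s$. As a result, the level most sensitive to high dimensionality is an intermediate one. For an effect that does not vanish, the whole curve can be covered as precisely as with known $\omega$ if $s$ is polynomially smaller than $N^{(2\nu+1)/(4\nu+1)}$. This is impossible if $s$ is polynomially larger.

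Work on the UQPE after SUZ has stayed at central quantiles. Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas (2025) estimate it through a linear conditional quantile model. Kato and Sasaki (2026) obtain root-$N$ bands in that model with a fixed number of regressors. Without such a model, our lower bound excludes the root-$N$ rate for an effect bounded away from zero. Zhang, Jin, and Lin (2024) reach the root-$N$ rate for averages of the effect over quantile intervals. In the tails, Zhang (2018) studies quantile effects of a binary treatment. Sasaki, Tao, and Wang (2024) and Chen and Zhou (2026) debias coefficients of high-dimensional models for the conditional tail.

It is known that one sparse nuisance function can suffice for root-$N$ inference, with a remainder of order $s\log p/N$. See Hirshberg and Wager (2018), Bradic, Chernozhukov, Newey, and Zhu (2019), Bradic, Fan, and Zhu (2022), Wang and Shah (2024), and, for general learners, Gu, Yin, Cai, and Fan (2026). We claim no credit for this idea, and at central levels our last term reduces to that remainder. Our contributions are the band over the whole range of levels and effect sizes, the optimal width \eqref{eq:W}, and the resulting thresholds.

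\medskip\noindent\textbf{Notations.} We write $\partial_1=\partial/\partial x_1$, $\ell=\log N$, $R=F_Y(Y)$, $t_\tau=\min\{\tau,1-\tau\}$ and $k_\tau=Nt_\tau$. The subscript $\tau$ is often dropped. Vector norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants, and $L$ denotes a quantity of the form $C\ell^C$. A sequence is \emph{negligible} if it is $o(\ell^{-a})$ for every $a>0$, and $\eN$ denotes a deterministic negligible sequence. These four symbols may change from line to line and never depend on $\tau$. The law of $(Y,X)$ may change with $N$.

\section{Score, Estimation, and Inference at All Quantile Levels}\label{sec:method}

Let $\Upsilon=\Upsilon_N\subset(0,1)$ be a closed interval. Let $\mathcal T\subset\Upsilon$ be the grid of mesh $1/N$ that starts at its left endpoint. All estimates are computed on $\mathcal T$. A level $\tau\in\Upsilon$ is assigned the interval computed at the nearest grid point $\tau^\circ\le\tau$.

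We set aside two disjoint auxiliary samples $I_1$ and $I_2$, each of size $n_0\in[N/\ell,N/3]$. The remaining $n=N-2n_0$ observations form the main sample, over which $\E_n$ averages. The choice $n_0=\lceil N/\ell\rceil$ gives $n/N\to1$.

\subsection{Robust Score}

Let $\tilde q_u$ be the $u$-th empirical quantile of $Y$ in $I_1$, and put $\tilde\tau=F_Y(\tilde q_\tau)$. Given functions $\hat\omega,\hat m_\tau$ and a number $\hat g_\tau$ computed from the auxiliary samples, define
\begin{equation}\label{eq:score}
\psi_\tau(y,x)=\partial_1\hat m_\tau(x)-\hat\omega(x)\big(1\{y\le\tilde q_\tau\}-\hat m_\tau(x)\big)+\hat g_\tau\big(1\{y\le\tilde q_\tau\}-\tau\big).
\end{equation}
The first two terms form the score of SUZ, which builds on Newey (1994). The third is the quantile adjustment in their influence function, with $\hat g_\tau$ aimed at $g(\tau)=-\theta'(\tau)$. Hold the auxiliary samples fixed. When integration by parts applies to $\hat m_\tau$,
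\begin{equation}\label{eq:bias}
\E\psi_\tau-\theta(\tau)=\E\big[(\hat\omega-\omega)(\hat m_\tau-m_0(\cdot,\tilde q_\tau))\big]+\big\{\theta(\tilde\tau)-\theta(\tau)+\hat g_\tau(\tilde\tau-\tau)\big\}.
\end{equation}

We do not try to estimate $m_0$. Let $h(x)\in\mathbb R^p$ be a dictionary whose span contains $\hat\omega-\omega$. By \eqref{eq:bias}, it is enough that the residual of $\hat m_\tau$ be nearly uncorrelated with $h$.

This task becomes easier in the tails. A centered tail indicator has $L^2$ norm of order $\sqrt t$, but its projection on a sub-Gaussian dictionary has norm of order at most $t$, up to a logarithm. This is a form of the level-one inequality (Talagrand, 1996). We can therefore confine the coefficients of $\hat m_\tau$ to a ball of radius $t\ell$.

\subsection{Estimation Procedure}\label{sec:est}

\begin{enumerate}
\item On $I_1$, let $\hat G$ and $\hat M$ be the averages of $hh^\top$ and $-\partial_1h$. As in SUZ, use the Lasso of Chernozhukov, Newey, and Singh (2022):
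\[
\hat\omega=h^\top\hat\rho,\qquad
\hat\rho\in\arg\min_{v}\big\{-2\hat M^\top v+v^\top\hat Gv+\lambda\|v\|_1\big\},\qquad\lambda=\ell/\sqrt{n_0}.
\]
Set $\hat\rho=0$ if there is no minimizer.

\item Label the observations in $I_2$ by $i=1,\dots,n_0$. For each $\tau\in\mathcal T$, set $B_i=1\{Y_i\le\tilde q_\tau\}-\tau$, $\kappa=(n_0t)^{-1/2}$ and $S_0=0\in\mathbb R^p$. Compute recursively
\begin{equation}\label{eq:online}
\beta_i=t\ell\,\frac{\sinh(\kappa S_{i-1})}{\|\sinh(\kappa S_{i-1})\|_2},\qquad
S_i=S_{i-1}+h(X_i)\big(B_i-h(X_i)^\top\beta_i\big),
\end{equation}
where $\sinh$ acts on each coordinate and $0/0=0$. Put $\hat\beta=n_0^{-1}\sum_i\beta_i$ and $\hat m_\tau=\tau+h^\top\hat\beta$.

\item With $v_\tau=tk^{-1/4}$, put
\[
\hat g_\tau=\frac1{2v_\tau n_0}\sum_{i\in I_2}\hat\omega(X_i)1\{\tilde q_{\tau-v_\tau}<Y_i\le\tilde q_{\tau+v_\tau}\}.
\]
\end{enumerate}
Recursion \eqref{eq:online} is an instance of Blackwell's (1956) approachability with an exponential potential; see Cesa-Bianchi and Lugosi (2006). Approachability is also used to enforce moment constraints in online multiaccuracy (e.g., Okoroafor, Kleinberg, and Kim, 2025). The recursion costs $O(n_0p)$ operations per level.

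Let $\bar\psi_\tau$ be $\psi_\tau$ clipped to $[-T_\tau,T_\tau]$, where $T_\tau=k^{(2+d)/(4+4d)}$. Here $d>0$ is the moment exponent in Assumption \ref{a:score} below, and $d=2$ for the estimators above. Given a kernel $K$ and a relative bandwidth $b=b_\tau$, write $w=tb$ and $K_\tau(u)=K((u-\tau)/w)/w$. With $Y_{(1)}\le\dots\le Y_{(n)}$ the ordered main sample, define
\[
\hat\theta(\tau)=\E_n\bar\psi_\tau,\qquad
\hat Q'(\tau)=\sum_{i=1}^{n-1}K_\tau(i/n)\big(Y_{(i+1)}-Y_{(i)}\big),
\]
and $\widehat{UQPE}(\tau)=-\hat\theta(\tau)\hat Q'(\tau)$. The estimator $\hat Q'$ is classical; see Falk (1986) and, for uniform inference, Franguridi (2022).

\subsection{Bootstrap Inference}

Let $\hat R_i$ be the rank of $Y_i$ in the main sample divided by $n$. Put
\[
\hat\xi_{i\tau}=\bar\psi_\tau(Y_i,X_i)-\hat\theta(\tau)K_\tau(\hat R_i),\qquad\hat\sigma_\tau^2=\E_n\hat\xi_\tau^2 .
\]
Both parts of $\hat\xi$ are needed, since the first dominates near a zero of the effect and the second dominates elsewhere. Draw independent standard normal multipliers $\eta_i$. Let $\hat c$ be the $(1-\alpha)$ quantile, given the data, of $\max_{\tau\in\mathcal T}|\sum_i\eta_i\hat\xi_{i\tau}|/(\sqrt n\hat\sigma_\tau)$. The band is
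\begin{equation}\label{eq:band}
CB(\tau)=\Big[\widehat{UQPE}(\tau)\pm|\hat Q'(\tau)|\big(\hat c\,\hat\sigma_\tau/\sqrt n+A_\tau\big)\Big].
\end{equation}
Here $A_\tau\ge0$ is a deterministic allowance for bias. Below the sparsity threshold one can take $A_\tau=0$, and then no step uses $s$.

\section{Asymptotic Theory}

Fix constants $\nu\ge1$, $\delta\in(0,1/4]$ and $\bar C\ge1$, and let $J_\tau=[\tau-\delta t_\tau,\tau+\delta t_\tau]$. The H\"older norm of order $\nu$ bounds the derivatives of orders $0,\dots,\lceil\nu\rceil-1$ and the H\"older constant of the last one with exponent $\nu-\lceil\nu\rceil+1$. All proofs are in the appendix.

\begin{assumption}\label{a:prim}
\begin{enumerate}
\item[]
\item $\max_{\tau\in\Upsilon}1/k_\tau$ is negligible.
\item $F_Y$ is continuous. For each $\tau\in\Upsilon$, $Q'$ exists and is positive on $J_\tau$, and $v\mapsto Q'(\tau+t_\tau v)/Q'(\tau)$ has H\"older norm of order $\nu$ at most $\bar C$ on $[-\delta,\delta]$.
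\item $|\theta(u)-\theta(\tau)|\le\bar C\ell\,|u-\tau|$ for $\tau\in\Upsilon$ and $u\in J_\tau$.
\end{enumerate}
\end{assumption}

Part 1 allows $\Upsilon=[\tau_N,1-\tau_N]$ with $\tau_N=\exp(\sqrt{\ell})/N$. Part 2 measures smoothness on the scale of the tail probability and does not bound $f_Y$ from below. The uniform, normal and Pareto distributions satisfy it on all of $(0,1)$ for every $\nu$. On a fixed interval, Assumption 1 of SUZ implies Assumption \ref{a:prim} with $\nu=3$.

\begin{assumption}\label{a:kernel}
$K$ is twice continuously differentiable on $\mathbb R$ and vanishes outside $[-1,1]$. Also $\int K=1$, and $\int v^jK(v)dv=0$ for integers $1\le j<\nu$. For a fixed $H<1/2$,
\[
k_\tau^{-H}\le b_\tau\le k_\tau^{-1/(2\nu+1)}/\ell .
\]
\end{assumption}

\subsection{Confidence Band with a Generic First Stage}

The first result applies to any $(\hat\omega,\hat m_\tau,\hat g_\tau)$ in \eqref{eq:score}. Moments of $\psi_\tau$ are conditional on the auxiliary samples.

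\begin{assumption}\label{a:score}
There are a constant $d>0$ and deterministic $r_\tau\ge0$ such that, with probability approaching one, the following hold for all $\tau\in\mathcal T$.
\begin{enumerate}
\item (Moments) $\E\psi_\tau^2+\E|\psi_\tau|^{2+d}\le Lt$.
\item (Nondegeneracy) $\Var(\psi_\tau)+(\E\psi_\tau)^2/w\ge t/L$.
\item (Bias) $|\E\psi_\tau-\theta(\tau)|\le r_\tau+\eN\sqrt{t/N}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:generic}
Let Assumptions \ref{a:prim}--\ref{a:score} hold, and let $\mathcal C_N$ be the event that $UQPE(\tau)\in CB(\tau)$ for all $\tau\in\Upsilon$.
\begin{enumerate}
\item[(i)] If $A_\tau\ge2r_\tau$ on $\mathcal T$, then $\liminf_N\PP(\mathcal C_N)\ge1-\alpha$.
\item[(ii)] If $r_\tau+A_\tau\le\eN\{\sqrt{t/N}+|\theta(\tau)|/\sqrt{kb}\}$ on $\mathcal T$, then $\PP(\mathcal C_N)\to1-\alpha$.
\item[(iii)] With probability approaching one, for all $\tau\in\mathcal T$ the length of $CB(\tau)$ is at most $LQ'(\tau)\{\sqrt{t/N}+|\theta(\tau)|/\sqrt{kb}+r_\tau+A_\tau\}$.
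\end{enumerate}
\end{theorem}

This result covers the setting of SUZ. Consistency of the standard error, which they assume, is proved here.

\begin{proposition}\label{p:suz}
Take $n_0=\lfloor N/3\rfloor$, and let the hypotheses of Theorem 2 of SUZ, other than the one on $\hat\sigma$, hold for samples of this size. Use their first-stage estimators on $I_1$, set $\hat g_\tau=0$, and let $w$ be their bandwidth $h_1$. Let $K$ satisfy Assumption \ref{a:kernel} with $\nu=2$. Then Theorem \ref{t:generic}(ii) applies with $A_\tau=0$.
\end{proposition}

\subsection{Confidence Band without an Outcome Model}

We next give primitive conditions for the estimators of Section \ref{sec:est}. Let $G=\E[hh^\top]$.

\begin{assumption}\label{a:design}
\begin{enumerate}
\item[]
\item (Dictionary) $p\le N^{\bar C}$, $\E[\partial_1h]=-\E[\omega h]$, and the eigenvalues of $G$ are at least $1/\bar C$. For every unit vector $v$, both $\E e^{(v^\top h)^2/\bar C}$ and $\E e^{(v^\top\partial_1h)^2/\bar C}$ are at most $2$.
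\item (Sparsity) $\omega=h^\top\rho$ with $\sum_j\min\{1,\sqrt N|\rho_j|\}\le s$, where $s\ge2$ and $s/N$ is negligible.
\item (Continuity) For $\tau\in\Upsilon$, $g=-\theta'$ exists on $J_\tau$ and satisfies $|g(u)-g(\tau)|\le\bar C(|u-\tau|/t_\tau)^{1/\bar C}$ there.
\item (Noise or signal) For $\tau\in\Upsilon$,
\[
\E\big[(\omega(X)-g(\tau))^2m_0(X,q_\tau)(1-m_0(X,q_\tau))\big]+|\theta(\tau)|\ge t_\tau/\bar C .
\]
\end{enumerate}
\end{assumption}

Part 2 holds when $\rho$ has at most $s$ nonzero entries, and it also permits many small entries. It allows $s$ to be nearly $N$. Part 4 is weaker than the requirement that $|\theta|$ stay away from zero, and it permits $\theta\equiv0$.

Assumption \ref{a:design} and the first-stage conditions of SUZ are not nested. We drop their logistic model and their bounded dictionary. In exchange, we need $\omega$ in the span of $h$, a well-conditioned $G$, light tails for linear combinations, and part 3. Proposition \ref{p:suz} handles their conditions as they stand.

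Let $\mathcal P_N(s)$ be the set of laws satisfying Assumptions \ref{a:prim} and \ref{a:design}. Put
\[
\pi_\tau=t\min\Big\{\frac s{\sqrt{Nk}},\sqrt{\frac sN}\Big\},\qquad
W^\circ(\tau)=Q'(\tau)\Big\{|\theta(\tau)|k^{-\frac\nu{2\nu+1}}+\sqrt{t/N}\Big\}.
\]
Then \eqref{eq:W} reads $W(\tau)=W^\circ(\tau)+Q'(\tau)\pi_\tau$. The following is our main result.

\begin{theorem}\label{t:main}
Use the estimators of Section \ref{sec:est}, with $K$ as in Assumption \ref{a:kernel} and $b_\tau=k_\tau^{-1/(2\nu+1)}/\ell$. Let $A_\tau=\ell^5\pi_\tau$.
\begin{enumerate}
\item[(i)] $\liminf_N\inf_{P\in\mathcal P_N(s)}P(\mathcal C_N)\ge1-\alpha$.
\item[(ii)] Uniformly over $\mathcal P_N(s)$, with probability approaching one, the length of $CB(\tau)$ is at most $L\,W(\tau)$ for every $\tau\in\Upsilon$.
\item[(iii)] Fix a negligible sequence $\eN$. Uniformly over the laws in $\mathcal P_N(s)$ with $Q'(\tau)\pi_\tau\le\eN W^\circ(\tau)$ on $\Upsilon$, we have $P(\mathcal C_N)\to1-\alpha$. On these laws, this conclusion and (ii) also hold with $A_\tau=0$.
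\end{enumerate}
\end{theorem}

Consider the smoothness and the range of levels in SUZ, so that $\nu=3$ and $k\asymp N$. If $|\theta|$ is bounded away from zero, the band is exact and has width $N^{-3/7}$, up to logarithms, whenever $s\le N^{4/7-c}$. If $s\le N^{1/2-c}$, it is exact whatever the size of $\theta$, and its width at a zero of the effect is $N^{-1/2}$ up to logarithms.

\subsection{Lower Bound for the Width}

Take $h(x)=x\in\mathbb R^p$ with $s^2\le p\le N^{\bar C}$. Let $Q_0$ be any fixed quantile function that satisfies Assumption \ref{a:prim}.2 on all of $(0,1)$, with $2\delta$ in place of $\delta$ and with some constant. For $\vartheta\in[0,1/4]$, define $P_\vartheta$ by
\[
X\sim N(0,I_p),\qquad f_{R|X}(r|x)=1+\vartheta(1-2r)\sin x_1,\qquad Y=Q_0(R).
\]
Under $P_\vartheta$, $\theta(u)=e^{-1/2}\vartheta u(1-u)$, so $\vartheta$ indexes the size of the effect. Let $\mathcal P_N(s,\vartheta)$ contain the laws in $\mathcal P_N(s)$ with $|\theta(u)|\ge\vartheta t_u/4$ on $\Upsilon$. An interval is \emph{honest} over a class if the limit inferior of its worst-case coverage over the class is at least $1-\alpha$.

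\begin{theorem}\label{t:lower}
Let $\bar C$ be large enough given $(Q_0,\nu,\delta)$, and let $\eta>0$. Suppose that $\max_\Upsilon1/k_\tau$ and $s/N$ are negligible and $s\ge2$. There is $c>0$ such that, for all sequences $\tau\in\Upsilon$ and $\vartheta\in[0,1/4]$, every interval $CI$ for $UQPE(\tau)$ that is honest over $\mathcal P_N(s)$ satisfies
\[
\liminf_{N\to\infty}P_\vartheta\big(\mathrm{length}(CI)\ge c\,W(\tau)\big)\ge1-2\alpha-\eta,
\]
where $W$ is evaluated at $P_\vartheta$. For fixed $\vartheta>0$, honesty over $\mathcal P_N(s,\vartheta)$ suffices. If honesty is required only among laws with $X\sim N(0,I_p)$, so that $\omega$ is known, the bound holds with $W^\circ$ in place of $W$.
\end{theorem}

Thus one band attains, up to logarithms, the lower bound for each separate level and effect size. In view of the last statement, we call $W^\circ$ the oracle width.

\section{Sparsity Thresholds across Quantile Levels}\label{sec:thr}

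Suppose that $|\theta(\tau)|\asymp t$. Then
\begin{equation}\label{eq:ratio}
\frac{Q'(\tau)\pi_\tau}{W^\circ(\tau)}\asymp
\min\left\{\frac{s}{N^{1/2}k^{1/(4\nu+2)}},\ \Big(\frac{s}{Nk^{-2\nu/(2\nu+1)}}\Big)^{1/2}\right\}.
\end{equation}
By Theorems \ref{t:main} and \ref{t:lower}, the oracle width is attainable at level $\tau$ exactly when $s$ is at most
\[
s^*(k)=\max\big\{N^{1/2}k^{1/(4\nu+2)},\ Nk^{-2\nu/(2\nu+1)}\big\},
\]
with both statements read up to logarithms. At a zero of the effect, the corresponding threshold is $\max\{\sqrt N,1/t\}$. The two branches of $s^*$ move in opposite directions. They meet at $k=N^{(2\nu+1)/(4\nu+1)}$, where $s^*(k)=k$.

\begin{corollary}\label{c:thr}
Let $\Upsilon=[\tau_N,1-\tau_N]$ with $\tau_N=\exp(\sqrt\ell)/N$. Fix $\vartheta\in(0,1/4]$ and $\gamma\in(0,1)$, and let $s=N^\gamma$. Put $\gamma^*=(2\nu+1)/(4\nu+1)$.
\begin{enumerate}
\item[(i)] If $\gamma<\gamma^*$, the band of Theorem \ref{t:main} with $A_\tau=0$ has coverage tending to $1-\alpha$ uniformly over $\mathcal P_N(s,\vartheta)$. With probability approaching one, its length is at most $L\,W^\circ(\tau)$ for all $\tau\in\Upsilon$.
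\item[(ii)] Let $\gamma>\gamma^*$, in the setting of Theorem \ref{t:lower}. At $\tau=N^{\gamma-1}$, every band that is honest over $\mathcal P_N(s,\vartheta)$ has length at least $cN^{(\gamma/\gamma^*-1)/2}W^\circ(\tau)$, with $P_\vartheta$-probability at least $1-2\alpha-\eta-o(1)$.
\end{enumerate}
\end{corollary}

Table \ref{tab} illustrates the pattern. Starting from the median, the nuisance term $s/\sqrt{Nk}$ grows faster than the density term $k^{-\nu/(2\nu+1)}$, so the threshold falls. Once $k<s$, the nuisance term stays at $\sqrt{s/N}$ while the density term keeps growing, so the threshold rises.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline\hline
Level $\tau$ & $1/2$ & $N^{-1/4}$ & $N^{-6/13}$ & $N^{-3/4}$ & $N^{-9/10}$\\
\hline
$|\theta(\tau)|\asymp t$ & 0.571 & 0.554 & 0.538 & 0.786 & 0.914\\
$\theta(\tau)=0$ & 0.500 & 0.500 & 0.500 & 0.750 & 0.900\\
\hline\hline
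\end{tabular}
\caption{Threshold for $\log s/\log N$ when $\nu=3$, computed from the formulas above.}
\label{tab}
\end{table}

\section{Conclusion}

A single bootstrap band covers the UQPE from the center of the outcome distribution to levels of order $N^{-1+o(1)}$, including levels where the effect is zero. It requires sparsity of the Riesz representer only. Its width is optimal at every level, and the binding sparsity constraint occurs at an intermediate quantile.

The upper and lower bounds differ by powers of $\log N$. The smoothness $\nu$ is taken as known, and above the threshold the allowance $A_\tau$ needs a bound on $s$. The lower bound assumes $p\ge s^2$ and leaves the outcome unmodeled, so it does not rule out gains from a correct outcome model.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alejo, J., A. Galvao, J. Martinez-Iriarte, and G. Montes-Rojas (2025). Unconditional quantile partial effects via conditional quantile regression. arXiv:2301.07241.

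Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6.

Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., J. Fan, and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Annals of Statistics} 50.

Cai, T. T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Annals of Statistics} 45.

Cesa-Bianchi, N., and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Chen, L., and C. Zhou (2026). Generalized linear models for extremes: Estimation and inference in high dimensions. arXiv:2608.16137.

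Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45.

Chernozhukov, V., W. Newey, and R. Singh (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90.

Falk, M. (1986). On the estimation of the quantile density function. \emph{Statistics and Probability Letters} 4.

Firpo, S., N. Fortin, and T. Lemieux (2009). Unconditional quantile regressions. \emph{Econometrica} 77.

Franguridi, G. (2022). Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

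Hirshberg, D., and S. Wager (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.

Kato, R., and Y. Sasaki (2026). Root-$n$ asymptotically normal estimation of unconditional quantile partial effects. arXiv:2612.00350.

Loh, P.-L., and M. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Annals of Statistics} 40.

Newey, W. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.

Okoroafor, P., R. Kleinberg, and M. Kim (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Sasaki, Y., J. Tao, and Y. Wang (2024). High-dimensional tail index regression. arXiv:2403.01318.

Sasaki, Y., T. Ura, and Y. Zhang (2022). Unconditional quantile regression with high-dimensional data. \emph{Quantitative Economics} 13. arXiv:2007.13659.

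Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16.

Wang, Y., and R. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Annals of Statistics} 46.

Zhang, Z., Z. Jin, and L. Lin (2024). Identification and inference of outcome conditioned partial effects of general interventions. arXiv:2407.16950.
\par}

\appendix

\section{Auxiliary Results}

In Appendices A--C, bounds on random quantities hold simultaneously for all $\tau\in\mathcal T$ with probability approaching one. Note that $|\mathcal T|\le N+1$. Under Assumptions \ref{a:prim} and \ref{a:kernel}, the quantities $1/k$, $b$, $1/(b\sqrt k)$ and $1/(Nw)=1/(kb)$ are negligible. Positive powers and $L$-multiples of negligible sequences are negligible. We often use $\sqrt{t/N}=t/\sqrt k$.

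\begin{lemma}\label{l:rare}
If $\PP(E)\le v$ and $v\ge1/N$, then $\E[|\zeta|1_E]\le e\,v\,\|\zeta\|_{L^\ell}$.
\end{lemma}
\begin{proof}
Use H\"older's inequality and $v^{-1/\ell}\le N^{1/\ell}=e$.
\end{proof}

\begin{lemma}\label{l:mart}
Let $\zeta_i$ be adapted to a filtration with conditional expectations $\E_{i-1}$. Suppose that $\E_{i-1}[\zeta_i^2e^{\kappa|\zeta_i|}]\le v$. Then
\[
\PP\Big(\Big|\sum_{i\le m}(\zeta_i-\E_{i-1}\zeta_i)\Big|>x/\kappa+m\kappa v/2\Big)\le2e^{-x}.
\]
\end{lemma}
\begin{proof}
Taylor's formula gives $\E_{i-1}e^{\pm\kappa\zeta_i}\le\exp(\pm\kappa\E_{i-1}\zeta_i+\kappa^2v/2)$. Iterate and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{l:unif}
Let $D(u)=\E_n1\{R\le u\}-u$. Then
\[
|D(\tau)|\le L\sqrt{t/N},\qquad\sup_{|u-\tau|\le2w}|D(u)-D(\tau)|\le L\sqrt{w/N}.
\]
Also $|F_Y(\tilde q_u)-u|\le L\sqrt{t/N}$ for $u\in\{\tau,\tau\pm v_\tau\}$.
\end{lemma}
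\begin{proof}
The $R_i$ are uniform, and each sample has size at least $N/\ell$. Apply Bernstein's inequality to all intervals with endpoints in $\{j/N\}$, and extend by monotonicity. The empirical measure of every interval $I\subset[0,1]$ is then within $L\sqrt{\max\{|I|,1/N\}/N}$ of its length. This gives the first two bounds. The third follows by inverting the empirical distribution function, since $L\sqrt{t/N}\le\eN t$.
\end{proof}

We also use three published facts. Let $Z$ be a centered Gaussian vector with unit variances and dimension at most $N+1$.
\begin{enumerate}
\item[(G1)] Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ and centered, with the covariance of $Z$ and $\|\zeta_i\|_\infty\le\bar B$. The Kolmogorov distance between $\|n^{-1/2}\sum_i\zeta_i\|_\infty$ and $\|Z\|_\infty$ is at most $C(\bar B^2\ell^7/n)^{1/6}$ (Chernozhukov, Chetverikov, and Kato, 2017, Proposition 2.1).
\item[(G2)] $\PP(x<\|Z\|_\infty\le x+y)\le Cy\sqrt\ell$ for all $x$ and $y>0$ (Nazarov's inequality; Lemma A.1 of the same paper).
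\item[(G3)] Let $Z'$ be centered Gaussian with covariance entrywise within $y$ of that of $Z$. The Kolmogorov distance between $\|Z'\|_\infty$ and $\|Z\|_\infty$ is at most $Cy^{1/3}\max\{1,\log(N/y)\}^{2/3}$ (Chernozhukov, Chetverikov, and Kato, 2015, Theorem 2).
\end{enumerate}

\section{Proofs of Theorem \ref{t:generic} and Proposition \ref{p:suz}}

\begin{proof}[Proof of Theorem \ref{t:generic}]
Condition on auxiliary samples for which the bounds of Assumption \ref{a:score} hold. For $\tau\in\mathcal T$, put
\[
\bar\theta=\E\bar\psi,\qquad\xi=\bar\psi-\bar\theta K_\tau(R),\qquad\sigma^2=\E\xi^2 .
\]
Since $\E K_\tau(R)=1$, we have $\E\xi=0$. We first obtain exact coverage of $-\bar\theta Q'$ on the grid, and then account for bias.

\emph{Step 1: clipping and variance.} By the choice of $T$,
\[
|\bar\theta-\E\psi|\le\frac{\E|\psi|^{2+d}}{T^{1+d}}\le Ltk^{-1/2-d/4}\le\eN\sqrt{t/N},\qquad
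\E(\psi-\bar\psi)^2\le\frac{Lt}{T^d}\le\eN t .
\]
Hence $V:=\Var(\bar\psi)+\bar\theta^2/w\ge t/L$, and
\begin{equation}\label{eq:b1}
|\bar\theta-\theta(\tau)|\le r_\tau+\eN\sqrt{t/N}.
\end{equation}
We have $\Var K_\tau(R)\asymp1/w$. By H\"older's inequality and $|\bar\theta|\le L$,
\[
|\mathrm{Cov}(\bar\psi,K_\tau(R))|\le(Lt/w)^{1/(2+d)}+|\bar\theta|\le Lb^{-1/(2+d)}\le\eN\sqrt{t/w}.
\]
The cross term in $\sigma^2$ is therefore at most $\eN(t+\bar\theta^2/w)\le\eN V$ in absolute value. So $\sigma^2\asymp V$, and
\begin{equation}\label{eq:b2}
\sqrt t\le L\sigma,\qquad|\bar\theta|/\sqrt w\le C\sigma,\qquad\sigma\le L\sqrt t+C|\bar\theta|/\sqrt w .
\end{equation}
Since $T\le\eN\sqrt k$, it follows that
\begin{equation}\label{eq:b3}
|\xi|/\sigma\le LT/\sqrt t+C/\sqrt w\le\eN\sqrt N .
\end{equation}

\emph{Step 2: the quantile density.} Let $I=[\tau-2w,\tau+2w]$ and $D_\tau(u)=D(u)-D(\tau)$. Lemma \ref{l:unif} gives $|D|\le\eN w$ on $I$, because $\sqrt{t/N}=w/(b\sqrt k)$.

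With $\hat F$ the empirical distribution function of the main sample, $\hat Q'(\tau)=\int K_\tau(\hat F(y))dy$. By monotonicity the integrand vanishes outside $Q(I)$. Thus
\[
\hat Q'(\tau)=\int_IK_\tau(u+D(u))Q'(u)\,du .
\]
Since $|K_\tau''|\le Cw^{-3}$, the mean value theorem gives
\[
K_\tau(u+D(u))=K_\tau(u+D(\tau))+K_\tau'(u)D_\tau(u)+O\big(\eN w^{-2}|D_\tau(u)|\big).
\]
Integrate each term against $Q'(u)/Q'(\tau)$, which is $1+O(b)$ on $I$.
\begin{itemize}
\item By the kernel conditions, the first term gives
\[
Q'(\tau-D(\tau))/Q'(\tau)+O(b^\nu)=1+O(L/\sqrt k)+O(b^\nu).
\]
Here $L/\sqrt k\le\eN/\sqrt{Nw}$.
\item The second gives $\int K_\tau'D_\tau+O(\eN/\sqrt{Nw})$. Integration by parts shows that $\int K_\tau'D_\tau=1-\E_nK_\tau(R)$. Lemma \ref{l:unif} bounds this by $L/\sqrt{Nw}$ in absolute value.
\item The third gives $O(\eN/\sqrt{Nw})$.
\end{itemize}
Also $b^\nu\sqrt{Nw}=b^{\nu+1/2}\sqrt k\le\ell^{-3/2}$. Taking reciprocals yields
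\[
\frac{Q'(\tau)}{\hat Q'(\tau)}=\E_nK_\tau(R)+O\Big(\frac{\ell^{-3/2}}{\sqrt{Nw}}\Big)=1+O(\eN).
\]
With the second bound in \eqref{eq:b2}, we obtain
\begin{equation}\label{eq:b4}
\frac{\sqrt n(\hat\theta\hat Q'-\bar\theta Q')}{\hat Q'\sigma}=\frac{\sqrt n\,\E_n\xi}{\sigma}+O(\ell^{-3/2}).
\end{equation}

\emph{Step 3: the bootstrap.} Bernstein's inequality gives $|\hat\theta-\bar\theta|\le L\sqrt{t/N}$. Both $K_\tau(R_i)$ and $K_\tau(\hat R_i)$ vanish unless $R_i\in I$, and at most $5wn$ observations have $R_i\in I$. For these, $|K_\tau(\hat R_i)|\le C/w$ and $|K_\tau(\hat R_i)-K_\tau(R_i)|\le\eN/w$. By \eqref{eq:b2},
\[
\{\E_n(\hat\xi-\xi)^2\}^{1/2}\le L\sqrt{t/(Nw)}+\eN|\bar\theta|/\sqrt w\le\eN\sigma .
\]

Let $Z$ be centered Gaussian with the covariance of $(\xi_\tau/\sigma_\tau)_{\tau\in\mathcal T}$. By \eqref{eq:b3}, each product $\xi_\tau\xi_{\tau'}/(\sigma_\tau\sigma_{\tau'})$ is bounded by $\eN N$ and has second moment at most $\eN N$. By Bernstein's inequality, the sample means of all these products are within $\eN$ of their expectations. Therefore $\hat\sigma/\sigma=1+O(\eN)$, and the conditional covariance of the bootstrap vector is entrywise within $\eN$ of that of $Z$.

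By (G3), $\hat c$ lies between the $1-\alpha-o(1)$ and $1-\alpha+o(1)$ quantiles of $\|Z\|_\infty$. In particular $\hat c\le C\sqrt\ell$. Define
\[
\mathcal M=\max_{\tau\in\mathcal T}\frac{\sqrt n\,|\hat\theta\hat Q'-\bar\theta Q'|}{\hat Q'\hat\sigma}.
\]
By \eqref{eq:b3} and (G1), $\max_\tau|\sqrt n\,\E_n\xi/\sigma|$ is within Kolmogorov distance $o(1)$ of $\|Z\|_\infty$. By \eqref{eq:b4}, it differs from $\mathcal M$ by $O(\ell^{-3/2})$. Then (G2) gives, for every negligible $\eN$,
\begin{equation}\label{eq:b5}
\PP(\mathcal M\le\hat c\pm\eN)\to1-\alpha .
\end{equation}

\emph{Step 4: bias and interpolation.} Let $\tau\in\Upsilon$, and evaluate all quantities without an argument at $\tau^\circ$. Assumption \ref{a:prim} gives $Q'(\tau)/Q'=1+O(1/k)$ and $|\theta(\tau)-\theta(\tau^\circ)|\le L/N$. With \eqref{eq:b1} and \eqref{eq:b2},
\[
\frac{|\theta(\tau)Q'(\tau)-\bar\theta Q'|}{\hat Q'}
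\le(1+\eN)|\theta(\tau)-\bar\theta|+\frac{C|\bar\theta|}k
\le(1+\eN)r+\frac{\eN\hat\sigma}{\sqrt n}.
\]
If $A\ge2r$, then $\mathcal M\le\hat c-\eN$ implies $\mathcal C_N$. So \eqref{eq:b5} proves (i).

Under the condition in (ii), \eqref{eq:b1} and \eqref{eq:b2} give $r+A\le\eN\sigma/\sqrt n$. Then
\[
\{\mathcal M\le\hat c-\eN\}\subset\mathcal C_N\subset\{\mathcal M\le\hat c+\eN\},
\]
and \eqref{eq:b5} proves (ii). Part (iii) follows from $\hat c\le C\sqrt\ell$, \eqref{eq:b1} and \eqref{eq:b2}. All bounds are uniform over the conditioning event, whose probability tends to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:suz}]
We use the notation $s_b,p_b,s_h,p_h$ of SUZ for the sparsity and dimension of their two models. Their Assumptions 1.4 and 1.5 give Assumption \ref{a:prim} for small $\delta$. Their bandwidth is of order $N^{-H'}$ with $1/5<H'<1/2$, which gives Assumption \ref{a:kernel}.

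Let $c>0$ be the constant in their Assumption 6. They show that $\hat\omega$, $\hat m_0$ and $\partial_1\hat m_0$ are uniformly consistent, and that
\[
\E(\hat\omega-\omega)^2=o_P\Big(\frac{N^cs_h\log p_h}N\Big),\qquad
\sup_q\E(\hat m_0-m_0)^2=O_P\Big(\frac{s_b\log p_b}N\Big).
\]
Here $q$ ranges over a neighborhood of $Q(\Upsilon)$; see the displays after their Assumptions 2 and 3. Thus $|\psi_\tau|\le C+|\omega|$, and their Assumption 1.2 gives Assumption \ref{a:score}.1.

Their Assumption 6 implies $(s_h\log p_h)(s_b\log p_b)\le N^{1-2c}/h_1$ for large $N$. By \eqref{eq:bias}, Lemma \ref{l:unif} and the Cauchy--Schwarz inequality, Assumption \ref{a:score}.3 holds with
\[
r_\tau=LN^{-1/2}+N^{-c/2}(Nh_1)^{-1/2}\le\eN(Nh_1)^{-1/2}.
\]
Their variance condition bounds $|\theta|$ away from zero. This gives Assumption \ref{a:score}.2 and the condition in Theorem \ref{t:generic}(ii).
\end{proof}

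\section{Proof of Theorem \ref{t:main}}

Take any sequence of laws in $\mathcal P_N(s)$. We verify Assumption \ref{a:score} with $d=2$ and $r_\tau=C\ell^4\pi_\tau$. The theorem then follows from Theorem \ref{t:generic}, because $(kb)^{-1/2}=k^{-\nu/(2\nu+1)}\sqrt\ell$ and $W(\tau^\circ)\le CW(\tau)$. Uniformity follows because the sequence is arbitrary.

By Assumption \ref{a:design}.1, the eigenvalues of $G$ are bounded and $G\rho=-\E[\partial_1h]$ has bounded Euclidean norm. Hence $\|\rho\|_2\le C$.

\emph{Step 1: the Riesz representer.} This step is standard (Bickel, Ritov, and Tsybakov, 2009; Loh and Wainwright, 2012). The vector $\hat M-\hat G\rho$ is an average of centered vectors with sub-exponential coordinates. Thus $\|\hat M-\hat G\rho\|_\infty\le\lambda/4$, and the Lasso objective is coercive.

Put $\Delta=\hat\rho-\rho$ and $x=\|\Delta\|_2+\sqrt{s/N}$. The set $\mathcal S=\{j:|\rho_j|>N^{-1/2}\}$ satisfies $|\mathcal S|\le s$ and $\|\rho_{\mathcal S^c}\|_1\le s/\sqrt N$. Comparing the objective at $\hat\rho$ and $\rho$ gives
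\[
\Delta^\top\hat G\Delta+\tfrac\lambda2\|\Delta\|_1\le2\lambda\big(\|\Delta_{\mathcal S}\|_1+\|\rho_{\mathcal S^c}\|_1\big)\le2\lambda\sqrt s\,x .
\]
By a covering argument and Bernstein's inequality, every principal submatrix of $\hat G-G$ of size at most $2\lceil s\rceil$ has operator norm at most $C\sqrt{s\ell/n_0}=o(1)$.

Split $\Delta$ into blocks of $\lceil s\rceil$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt s\le5x$. Hence $|\Delta^\top(\hat G-G)\Delta|=o(x^2)$, and $\|\Delta\|_2^2/\bar C\le2\lambda\sqrt s\,x+o(x^2)$. Since $\lambda\ge N^{-1/2}$, this gives $x\le C\lambda\sqrt s$. Therefore
\begin{equation}\label{eq:c1}
\|\Delta\|_2\le C\ell^{3/2}\sqrt{s/N}\le\eN,\qquad\|\Delta\|_1\le C\ell^{3/2}s/\sqrt N .
\end{equation}

\emph{Step 2: the tail indicator.} From now on, condition on a sample $I_1$ satisfying \eqref{eq:c1} and Lemma \ref{l:unif}. Let $B=1\{R\le\tilde\tau\}-\tau$. Let $E=\{R\le\tilde\tau\}$ if $\tau\le1/2$, and $E=\{R>\tilde\tau\}$ otherwise. Then $|B|\le\min\{1,1_E+t\}$ and $\PP(E)\le2t$. Lemma \ref{l:rare} gives
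\begin{equation}\label{eq:c2}
\E|\zeta B|\le Ct\|\zeta\|_{L^\ell}\quad\text{for every }\zeta .
\end{equation}
Put $\mu=\E[hB]$. Taking $\zeta=v^\top h$ for unit vectors $v$ shows that $\|\mu\|_2\le Ct\sqrt\ell$.

\emph{Step 3: the recursion.} Let $z_i=S_i-S_{i-1}$, so that $\E_{i-1}z_i=\mu-G\beta_i$. Since $\|\beta_i\|_2\le t\ell$, each coordinate satisfies $\E_{i-1}e^{|z_{ij}|/(C\ell)}\le2$. As $\kappa$ is negligible, the conditional $L^{2\ell}$ norm of $e^{\kappa|z_{ij}|}$ is at most $2$. Use $z_{ij}^2\le2h_j^2|B_i|+2h_j^2(h^\top\beta_i)^2$, \eqref{eq:c2} and $\|h_j^2\|_{L^{2\ell}}\le C\ell$ to get
\begin{equation}\label{eq:c3}
\E_{i-1}\big[z_{ij}^2e^{\kappa|z_{ij}|}\big]\le Ct\ell+Ct^2\ell^2\le Ct\ell^2 .
\end{equation}
Write $a_i=\sinh(\kappa S_{i-1})$. For large $N$, the choice of $\beta_i$ ensures that
\[
a_i^\top\E_{i-1}z_i\le\|a_i\|_2\big(\|\mu\|_2-t\ell/\bar C\big)\le0 .
\]
Consider the potential $\Phi_i=\sum_j\cosh(\kappa S_{ij})$. We have
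\[
\cosh(x+y)\le\cosh x+y\sinh x+\tfrac12y^2e^{|y|}\cosh x .
\]
The last three displays give $\E_{i-1}\Phi_i\le(1+C\kappa^2t\ell^2)\Phi_{i-1}$. Since $\kappa^2t=1/n_0$, it follows that $\E\Phi_{n_0}\le pe^{C\ell^2}$. Markov's inequality and a union bound over $\mathcal T$ yield $\|S_{n_0}\|_\infty\le C\ell^2\sqrt{n_0t}$.

By Lemma \ref{l:mart} and \eqref{eq:c3}, the same bound holds for
\[
\sum_i(z_i-\E_{i-1}z_i)=S_{n_0}-n_0(\mu-G\hat\beta).
\]
Together with $\|\hat\beta\|_2\le t\ell$, this proves
\begin{equation}\label{eq:c4}
\|G\hat\beta-\mu\|_\infty\le C\ell^{5/2}\sqrt{t/N},\qquad\|G\hat\beta-\mu\|_2\le Ct\ell .
\end{equation}

\emph{Step 4: the slope.} Write $v=v_\tau$, $u_\pm=F_Y(\tilde q_{\tau\pm v})$ and $E'=\{u_-<R\le u_+\}$. Lemma \ref{l:unif} gives $u_\pm=\tau\pm v+O(\eN v)$. Assumption \ref{a:prim}.3 gives $|g(\tau)|\le L$. By \eqref{eq:id} and Assumption \ref{a:design}.3,
\[
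\E[\omega1_{E'}]=\theta(u_-)-\theta(u_+)=2v\{g(\tau)+O(\eN)\}.
\]
Lemma \ref{l:rare} and \eqref{eq:c1} give $\E[|\hat\omega-\omega|1_{E'}]\le\eN v$. For the negligible number $\kappa'=(n_0v)^{-1/2}$, Lemma \ref{l:rare} also gives $\E[\hat\omega^2e^{\kappa'|\hat\omega|}1_{E'}]\le Lv$. By Lemma \ref{l:mart}, the sampling error of $\hat g_\tau$ is at most $L\kappa'$. Hence $|\hat g_\tau-g(\tau)|\le\eN$.

\emph{Step 5: bias.} The score is
\begin{equation}\label{eq:c5}
\psi=(\partial_1h+\hat\omega h)^\top\hat\beta-(\hat\omega-\hat g)B .
\end{equation}
Using $\E[\partial_1h]=-G\rho$ and $\rho^\top\mu=-\theta(\tilde\tau)$, we find
\[
\E\psi-\theta(\tau)=\Delta^\top(G\hat\beta-\mu)+\{\theta(\tilde\tau)-\theta(\tau)+\hat g(\tilde\tau-\tau)\}.
\]
By Step 4 and Assumption \ref{a:design}.3, the term in braces is at most $\eN|\tilde\tau-\tau|\le\eN\sqrt{t/N}$ in absolute value. Pairing the norms in \eqref{eq:c1} and \eqref{eq:c4} in both ways gives
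\[
|\Delta^\top(G\hat\beta-\mu)|\le C\ell^4\min\{s\sqrt t/N,\ t\sqrt{s/N}\}=C\ell^4\pi_\tau .
\]
This is Assumption \ref{a:score}.3.

\emph{Step 6: moments and nondegeneracy.} For $j\in\{2,4\}$, \eqref{eq:c5} and \eqref{eq:c2} give $\E|\psi|^j\le C(t\ell)^j+Lt\le Lt$. This is Assumption \ref{a:score}.1.

Suppose first that $|\theta(\tau)|\ge t/(2\bar C)$. The bias in Step 5 is at most $\eN t$, so $(\E\psi)^2/w\ge ct$.

Otherwise, write $m=m_0(X,q_\tau)$ and $\tilde m=m_0(X,\tilde q_\tau)$. Assumption \ref{a:design}.4 gives $\E[(\omega-g)^2m(1-m)]\ge t/(2\bar C)$. Conditioning on $X$ gives
\[
\Var(\psi)\ge\E[(\hat\omega-\hat g)^2\tilde m(1-\tilde m)].
\]
Since $\tilde m(1-\tilde m)\le\E[|B|\mid X]$, Step 4, \eqref{eq:c1} and \eqref{eq:c2} imply
\[
\E[(\hat\omega-\hat g-\omega+g)^2\tilde m(1-\tilde m)]\le\eN t .
\]
Next, $|\tilde m(1-\tilde m)-m(1-m)|\le|\tilde m-m|$. The right side is the conditional probability that $R$ lies between $\tau$ and $\tilde\tau$. Lemma \ref{l:rare} therefore gives $\E[(\omega-g)^2|\tilde m-m|]\le L\sqrt{t/N}\le\eN t$. Hence $\Var(\psi)\ge ct$. Assumption \ref{a:score}.2 holds in both cases. \qed

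\section{Proofs of Theorem \ref{t:lower} and Corollary \ref{c:thr}}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We treat $\tau=t\le1/2$; the other case uses the mirror-image construction. We build one alternative to $P_\vartheta$ for each term of $W(\tau)$. Throughout, $c_1\in(0,1/8]$ is a small constant, and $C$ does not depend on it.

\emph{Step 1: a family of laws.} Fix a smooth $\varphi$ supported in $[1/2,3/2]$ with $|\varphi|\le1$, $\int\varphi=0$ and $\int_0^1\varphi>0$. Let $X$ be centered Gaussian with $X_1\sim N(0,1)$, covariance eigenvalues in $[1/2,3/2]$, and at most $s$ nonzero coefficients in $\omega$. Let $\Psi$ be a smooth function with $|\Psi|\le1/4$, $|\partial_1\Psi|\le1$ and $\E\Psi(X)=0$. Set $Y=Q_0(R)$, where $R$ has conditional density
\begin{equation}\label{eq:d1}
f(r|x)=f_0(r|x_1)+\varphi(r/t)\Psi(x),\qquad f_0(r|x_1)=1+\vartheta(1-2r)\sin x_1 .
\end{equation}
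This density lies in $[1/2,3/2]$, and $R$ is uniform. Moreover,
\begin{equation}\label{eq:d2}
\theta(u)=e^{-1/2}\vartheta u(1-u)+t\,\E[\partial_1\Psi(X)]\int_0^{u/t}\varphi .
\end{equation}
If $J_{\tau'}$ meets $[t/2,3t/2]$, then $t_{\tau'}\asymp t$. So \eqref{eq:d2} gives Assumptions \ref{a:prim}.3 and \ref{a:design}.3. At level $u$ we have $m_0(1-m_0)\ge u(1-u)/4$. Also $\E(\omega-g)^2\ge\E\omega^2\ge2/3$. This gives Assumption \ref{a:design}.4. The remaining conditions are immediate. For large $\bar C$, all these laws, including $P_\vartheta$, belong to $\mathcal P_N(s)$.

\emph{Step 2: the density term.} Fix a smooth $\varphi_1$ supported in $[-1,1]$ with $\varphi_1(0)=0$ and $\varphi_1'(0)=1$. Put
\[
w_1=tk^{-1/(2\nu+1)},\qquad a=c_1k^{-\nu/(2\nu+1)},\qquad\Gamma(u)=u+aw_1\varphi_1\big((u-\tau)/w_1\big).
\]
For large $N$, $\Gamma$ is an increasing bijection of $(0,1)$. Keep the law of $(R,X)$ as under $P_\vartheta$, and set $Y=Q_0(\Gamma(R))$. Then $\theta$, $\omega$ and $m_0(x,q_u)$ are unchanged. The quantile density becomes $Q_0'(\Gamma)\Gamma'$, so $UQPE(\tau)$ is multiplied by $1+a$.

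Only Assumption \ref{a:prim}.2 needs checking, and only when $J_{\tau'}$ meets $[\tau-w_1,\tau+w_1]$. In that case $t_{\tau'}\asymp t$. The map $v\mapsto\{\Gamma(\tau'+t_{\tau'}v)-\tau'\}/t_{\tau'}$ equals $v+o(1)$. Its derivative equals $1+o(1)$ and has H\"older norm $O(1+a(t/w_1)^\nu)=O(1)$. Compositions and products preserve bounded H\"older norms of order $\nu\ge1$. So the assumption holds for large $\bar C$.

Apply $(Q_0\circ\Gamma)^{-1}$ to $Y$. The two laws then have conditional densities $f_0(r|x_1)$ and $f_0(\Gamma(r)|x_1)\Gamma'(r)$. These differ by at most $Ca$, and only on an interval of length $2w_1$. The $\chi^2$ divergence per observation is at most $Ca^2w_1=Cc_1^2/N$.

\emph{Step 3: the sampling term.} In \eqref{eq:d1}, take $X\sim N(0,I_p)$ and $\Psi(x)=c_1k^{-1/2}\sin x_1$. The $\chi^2$ divergence from $P_\vartheta$ is at most $Ctc_1^2/k=Cc_1^2/N$. By \eqref{eq:d2}, $\theta(\tau)$ moves by a fixed positive multiple of $c_1t/\sqrt k$.

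\emph{Step 4: the sparsity term.} We mix over sparse supports, in the manner of Cai and Guo (2017), and let the hidden confounder act only on the tail. Put
\[
s_0=\lfloor s\rfloor-1,\qquad\varrho=c_1\sqrt{s/N},\qquad a=c_1\min\{1,\sqrt{s/k}\}.
\]
For $\mathcal J\subset\{2,\dots,p\}$ with $|\mathcal J|=s_0$, let $Z_{\mathcal J}=s_0^{-1/2}\sum_{j\in\mathcal J}X_j$. Under $P_{\mathcal J}$, let $X_{-1}\sim N(0,I_{p-1})$ and $X_1\mid X_{-1}\sim N(\varrho Z_{\mathcal J},1-\varrho^2)$. Then $\omega=-(X_1-\varrho Z_{\mathcal J})/(1-\varrho^2)$ has $s_0+1\le s$ nonzero coefficients. In \eqref{eq:d1}, take
\[
\Psi=a\{\sin Z_{\mathcal J}-\E_{\mathcal J}[\sin Z_{\mathcal J}\mid X_1]\}
=a\{\sin Z_{\mathcal J}-e^{-(1-\varrho^2)/2}\sin(\varrho X_1)\}.
\]
The conditions of Step 1 hold, and $\E_{\mathcal J}[\partial_1\Psi]=-e^{-1/2}a\varrho$. By \eqref{eq:d2}, all $P_{\mathcal J}$ share one value of $\theta(\tau)$. Its distance from the value under $P_\vartheta$ is a fixed positive multiple of $ta\varrho=c_1^2\pi_\tau$.

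The likelihood ratio $dP_{\mathcal J}/dP_\vartheta$ equals $\Lambda(R,X_1,Z_{\mathcal J})$ for a function $\Lambda$ that does not depend on $\mathcal J$. It is the product of $f/f_0$ and the likelihood ratio of $X$. The latter has second moment $1/(1-\varrho^2)$. Also $\int f^2/f_0\,dr\le1+8a^2t$. Hence
\[
\E_\vartheta\Lambda^2-1\le\frac{1+8a^2t}{1-\varrho^2}-1\le Cc_1^2s/N .
\]
Since $\E_{\mathcal J}[\Psi\mid X_1]=0$, the pair $(R,X_1)$ has the same law under $P_{\mathcal J}$ and $P_\vartheta$. Thus $\E_\vartheta[\Lambda\mid R,X_1]=1$.

Under $P_\vartheta$, the pair $(Z_{\mathcal J},Z_{\mathcal J'})$ is independent of $(R,X_1)$. It is bivariate standard normal with correlation $o/s_0\in[0,1]$, where $o=|\mathcal J\cap\mathcal J'|$. Given $(R,X_1)$, expand $\Lambda-1$ in Hermite polynomials of its last argument. There is no constant term, and the $j$-th term enters the cross moment with factor $(o/s_0)^j\le o/s_0$. As $s\le3s_0$,
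\[
\E_\vartheta\big[\Lambda(R,X_1,Z_{\mathcal J})\Lambda(R,X_1,Z_{\mathcal J'})\big]\le1+Cc_1^2\,o/N .
\]
Let $\bar P$ be the uniform mixture of the product laws $P_{\mathcal J}^{\otimes N}$. For independent uniform $\mathcal J$ and $\mathcal J'$, the overlap $o$ is hypergeometric. Its moment generating function is bounded by that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Since $s_0^2\le p-1$,
\[
1+\chi^2(\bar P,P_\vartheta^{\otimes N})\le\E e^{Cc_1^2o}\le\exp\Big\{\frac{s_0^2}{p-1}\big(e^{Cc_1^2}-1\big)\Big\}\le\exp\big(e^{Cc_1^2}-1\big).
\]

\emph{Step 5: conclusion.} Choose $c_1$ so small that each of the three alternative laws of the sample is within total variation distance $\eta$ of $P_\vartheta^{\otimes N}$. For each $N$, take the alternative that moves $UQPE(\tau)$ furthest. It moves it by at least $cW(\tau)$. An honest interval contains both the original and the moved value with $P_\vartheta$-probability at least $1-2\alpha-\eta-o(1)$. This proves the first claim.

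In Steps 3 and 4, the second term of \eqref{eq:d2} is $o(t_u)$ uniformly in $u$. The first term is at least $0.3\,\vartheta t_u$. For fixed $\vartheta>0$, all the laws therefore belong to $\mathcal P_N(s,\vartheta)$ for large $N$. Finally, Steps 2 and 3 keep $X\sim N(0,I_p)$, which proves the claim about $W^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:thr}]
On $\mathcal P_N(s,\vartheta)$, the left side of \eqref{eq:ratio} is at most a constant times the right side. Also $s^*(k)\ge N^{\gamma^*}$ for every $k$. If $\gamma<\gamma^*$, the ratio is therefore at most $CN^{(\gamma-\gamma^*)/2}$ on $\Upsilon$, and Theorem \ref{t:main}(iii) gives (i).

At $\tau=N^{\gamma-1}$ we have $k=s$. Under $P_\vartheta$, the ratio \eqref{eq:ratio} is then of order $(s/N)^{1/2}s^{\nu/(2\nu+1)}=N^{(\gamma/\gamma^*-1)/2}$. Theorem \ref{t:lower} gives (ii).
\end{proof}

\end{document}
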